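# Constant-Factor Multi-Agent Persistent Monitoring without Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of agents that monitors sites on an undirected graph. Each site pays its own concave function of the time since it was last monitored. The known curvature guarantee for this trajectory reward vanishes as recovery slows, unless the running time grows exponentially. General submodular planning methods lose at least a logarithmic factor. We give a polynomial-time algorithm whose local policies achieve a constant fraction of the optimal global history-dependent return, once the horizon exceeds a constant multiple of the graph diameter. The fraction depends only on the expected time to execute a move and on the number of positions from which a site is visible. It does not depend on the graph, the horizon, the team size or the recovery functions. The proof rounds a cut relaxation to one random walk that is near-optimal for every site and every time scale simultaneously.

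## 1 Introduction

In reinforcement learning with additive rewards, occupancy measures determine the return, and planning is a linear program. Persistent monitoring lacks this property. Two trajectories can visit a site equally often and earn very different rewards, because closely spaced visits are redundant. When sites recover at different speeds, a good trajectory must space its visits well on many time scales at once.

Zolfimoselo, Geroliminis and Kamgarpour [1] model this task as a multi-agent Markov decision process (MDP) with a submodular trajectory reward. With a memory of $m$ states, their algorithm achieves the factor $(1-c_m)/(2-c_m)$ in time exponential in $m$, where $c_m$ is the pre-window curvature. Their traffic reward with recovery rate $\beta$ has $c_m=e^{-\beta(m+1)}$ for $m$ below the horizon $H$. A constant factor therefore needs $m=\Omega(\min\{1/\beta,H\})$.

In this paper, we show that monitoring needs no curvature assumption. Up to a constant factor, the cuts of an occupancy measure determine how well all visits can be spaced.

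### 1.1 Related Work

**Submodular planning.** General submodular rewards admit no constant-factor approximation under standard complexity assumptions [2, 3]. Belgi and Nutov [4] give a polynomial-time logarithmic approximation for submodular orienteering. Combined with sequential allocation [5], it yields the factor $\Omega(1/\log H)$ for our problem with deterministic moves. For one agent with stochastic dynamics, Rohwedder and Zenklusen [6] lose a factor $O(H^\varepsilon)$ in polynomial time. Known constant factors for multi-agent MDPs need time-additive rewards [7] or bounded curvature [1].

**Persistent monitoring.** Rezazadeh and Kia [8] study site-dependent concave recovery, prove NP-hardness, and obtain a factor $1/2$ within each receding horizon. Dimitrova et al. [9] study exponential recovery for one robot. Without travel constraints, the problem is the recharging bandit, which has an approximation scheme [10]. Logarithmic approximations are given in [11, 12] for related problems with required revisit times. Replicating one random strategy across robots is analyzed in [13] for a coverage objective.

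**Tools.** We use arborescence packing [14, 15], lexicographic flows [16], Euler splitting [17] and tour partitioning [18]. Our cut hierarchy is a variant of the Gomory–Hu tree [19] whose parts can be routed simultaneously. Making paths monotone in distance before rounding flows is an idea of Friggstad and Swamy [20].

We know of no earlier polynomial-time constant factor for arbitrary concave recovery on general graphs, even for one agent with deterministic moves.

### 1.2 Contributions

1. We introduce a cut relaxation that bounds the return of every global history-dependent policy (Lemma 1).
2. We round it to a random closed walk with a constant loss at every vertex and time scale (Theorem 1). The rounding does not use the rewards.
3. We obtain local policies with a constant-factor guarantee in polynomial time (Theorem 2). This covers the traffic reward of [1] uniformly in $\beta$.

## 2 Problem Setting

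### 2.1 Notation

Let $G=(V,E)$ be a connected undirected graph with hop distance $d$, diameter $\Delta\ge1$ and closed balls $B(v,\rho)$. A walk may wait at a vertex. For capacities $x\in\mathbb R_{\ge0}^E$, let $x(Y,Z)$ be the capacity between $Y$ and $Z$, and let $\delta(Y)=x(Y,V\setminus Y)$. We write $x(E)$ and $\mu(S)$ for sums of coordinates. The notation $O(\cdot)$ hides absolute constants.

### 2.2 Monitoring MDP

**Definition 1 (Monitoring MDP).** There are $N$ agents with state space $V$, acting at times $0,\dots,H$. Their initial states are independent, and their dynamics are known, decoupled and time-homogeneous. Each transition covers distance at most one. Whenever $d(u,v)\le1$, each agent can go from $u$ to $v$, using at least one step, in expected time at most $\kappa$.

Each site $s$ is visible from a set $V_s\subseteq V$ with $|V_s|\le q$. Its recovery function $\psi_s$ is nondecreasing and concave on $\{0,\dots,H\}$, with $\psi_s(0)=0$. Its first visit has a finite value $\psi_s(\infty)\ge\psi_s(H)$.

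Let $T_s$ be the set of times at which some agent is in $V_s$. For $t\in T_s$, let $\ell_s(t)$ be the gap to the previous element of $T_s$, or $\infty$ if there is none. The reward is
$$F=\sum_s\sum_{t\in T_s}\psi_s(\ell_s(t)).$$

**Problem statement.** The return of a joint policy is $J(\boldsymbol\pi)=\mathbb E[F]$. Let $J^*$ be its maximum over policies that observe the full joint history. We seek local policies, which use only the agent's own history, with return $\Omega(J^*)$.

### 2.3 Traffic-Monitoring Example

In [1], the graph is a grid and the sites are roads, each visible from its two endpoints. Agents move or hover deterministically, so $\kappa=1$ and $q=2$. The recovery functions are $\psi_s(\ell)=w_s(1-e^{-\beta\ell})$. Definition 1 also allows a different rate for each road. It allows linear recovery too, for which $c_m=1$ whenever $m\le H-2$ [1, Appendix C].

## 3 Time Scales and Cuts

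### 3.1 Decomposition into Time Scales

For a set $T$ of times, let $|T|_\tau=|T+\{0,\dots,\tau-1\}|$. This equals the sum of $\min\{\text{gap},\tau\}$ over the elements of $T$, where the first gap is infinite. Define
$$b_{s,\tau}=2\psi_s(\tau)-\psi_s(\tau-1)-\psi_s(\tau+1)\qquad(1\le\tau<H),$$
$$b_{s,H}=\psi_s(H)-\psi_s(H-1)+\frac{\psi_s(\infty)-\psi_s(H)}{H}.$$
These coefficients are nonnegative. If the last fraction is omitted, they satisfy $\sum_\tau b_{s,\tau}\min\{\ell,\tau\}=\psi_s(\ell)$ for $\ell\le H$. Also, $H\le|T_s|_H\le2H$ when $T_s\ne\emptyset$. Hence
$$F\le\sum_{s,\tau}b_{s,\tau}|T_s|_\tau\le2F.\tag{1}$$
Planning only for the best dyadic range of $\tau$ would lose a factor $O(\log H)$. We instead serve all ranges with the same movements.

### 3.2 Cut Relaxation

To keep a vertex fresh, an agent must either stay in a set containing it or enter that set often. This suggests the linear program
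$$\begin{aligned}L^*=\max\ &\sum_{s,\tau}b_{s,\tau}\min\Big\{1,\ N\sum_{v\in V_s}z_{v,\tau}\Big\}\\ \text{s.t. }\ &z_{v,\tau}\le\tau\,\delta(S)+\mu(S)\qquad(v\in S\subseteq V,\ 1\le\tau\le H),\\&x(E)=\mu(V)=1,\qquad x,\mu,z\ge0.\end{aligned}\tag{2}$$
Separation is a minimum-cut problem, so (2) is solvable in polynomial time.

**Lemma 1.** $J^*\le3HL^*$.

*Proof sketch.* Take $x$ and $\mu$ proportional to the expected edge and vertex counts of an optimal policy. Appendix A gives the details.

## 4 Algorithms and Analysis

### 4.1 One Walk for All Time Scales

We write a walk as the list of vertices reached after each step. Let $g_{v,\tau}(W)$ be the sum of $\min\{\text{gap},\tau\}$ over consecutive occurrences of $v$ in the list $W$. Fix $K=2^{10}$.

**Theorem 1.** *Let $x_e\ge2K$ and $\mu_v\ge0$ be integers. In time polynomial in $x(E)+\mu(V)$, one can sample a closed walk $W$ whose length is always at most $\mu(V)+O(x(E))$, such that*
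$$\mathbb E\,g_{v,\tau}(W)\ \ge\ 2^{-18}\min_{S\ni v}\big(\tau\,\delta(S)+\mu(S)\big)$$
*for every vertex $v$ and every integer $1\le\tau\le\mu(V)/(2K)$.*

*Proof sketch.* The proof has three steps.

1. We arrange the vertices in a tree of approximate minimum cuts. The networks joining parents to their children have total cost $O(x(E))$ (Appendix B).
2. Each parent visits each child regularly, at a rate given by the child's cut. Children with different rates share routes, which avoids a logarithmic cost (Appendices C and E).
3. We insert the walk of each child into these visits. The $\mu(V)$ waiting steps separate repeated visits. A flow argument and a second-moment bound show that they are well spread at every time scale (Appendices D and F).

### 4.2 Local Policies

Let $h=\lfloor H/(8\kappa)\rfloor$ and $M=2KH|E|$.

**Algorithm 1 (Cut-based patrolling).**

1. Solve (2). Set $\hat x_e=\lceil Mx_e\rceil+2K$ and $\hat\mu_v=\lceil M\mu_v\rceil$.
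2. Independently for each agent, sample $W$ from Theorem 1 with input $(\hat x,\hat\mu)$. Sample a uniform position $j$ on $W$ and a uniform $U\in\{0,\dots,h-1\}$.
3. The agent goes to $W_j$ along a shortest path and executes the move $W_j\to W_j$ a total of $U$ times. It then follows $W$ cyclically.

Each move uses a controller of minimum expected time, computed by linear programming. After sampling, each policy is deterministic and remembers only its place in its list of moves.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every monitoring MDP with $H\ge8\kappa\Delta$, Algorithm 1 runs in time polynomial in the input size, $N$ and $H$, and returns local policies $\boldsymbol\pi$ with*
$$\mathbb E\,J(\boldsymbol\pi)\ \ge\ \frac{J^*}{C\kappa q}.$$

*Proof sketch.* By Theorem 1, each agent keeps $v$ fresh at scale $\tau$ for $\Omega(hz_{v,\tau})$ steps in expectation. The independent delays limit the overlap between agents. Lemma 1 then gives the bound. Appendix A gives the full proof.

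## 5 Conclusion

Concave recovery on an undirected graph admits constant-factor planning by local policies, whatever the curvature of the reward. The linear program (2) also estimates $J^*$ within the same factor. Our constant is large and has not been optimized. The result does not cover directed movement or horizons shorter than $8\kappa\Delta$.

# Appendix

## A Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** Let $T_{i,v}$ be the set of times at which agent $i$ is at $v$, and fix $S\ni v$. A maximal stay of $\ell$ steps in $S$ contributes at most $\ell+\tau$ to $|T_{i,v}|_\tau$. Each stay begins at time zero or with a crossing of the cut.

Under an optimal policy, define the following quantities, each divided by $3NH$:

- $x_e$ is the expected number of crossings of $e$.
- $\mu_v$ is the expected number of visits to $v$, plus $H$ times the expected number of agents starting there.
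- $z_{v,\tau}$ is $\mathbb E\sum_i|T_{i,v}|_\tau$.

The cut constraints hold, and $x(E),\mu(V)\le1$. Increase $x$ and $\mu$ to obtain equality. Since $\mathbb E|T_s|_\tau\le\min\{2H,\,3NH\sum_{v\in V_s}z_{v,\tau}\}$, the claim follows from (1). ∎

**Proof of Theorem 2.** Theorem 1 applies to every $\tau\le H$. It gives $|W|=O(M)$ and $\mathbb E g_{v,\tau}(W)\ge2^{-18}Mz_{v,\tau}$. Let $T$ be the positions of $v$ among the $h$ cyclic positions starting at $j$. Averaging over $j$ gives $\mathbb E[\,|T|_\tau\mid W]\ge h\,g_{v,\tau}(W)/|W|$.

Fix $s$, $\tau$ and an agent $i$, and let the agent run past the horizon if necessary. Let $t_0$ be the time at which it starts following $W$. Let $A$ be the set of offsets from $t_0$, at most $H/2$, at which it is in $V_s$.

Given $(W,j)$, Markov's inequality shows that the agent completes $h$ positions within $H/2$ steps with probability at least $3/4$. Slow moves only lengthen gaps. Therefore
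$$m_i:=\mathbb E|A|_\tau=\Omega\Big(h\max_{v\in V_s}z_{v,\tau}\Big)=\Omega\Big(\frac hq\sum_{v\in V_s}z_{v,\tau}\Big).$$

Given $(W,j)$, the time $t_0$ is independent of $A$ and has mean at most $\kappa(\Delta+h)\le H/4$. It takes each value with probability at most $1/h$, because successive executions of $W_j\to W_j$ end at distinct times. Define
$$p_i(t)=\Pr\big(t_0\le H/2,\ \ t-t_0\in A+\{0,\dots,\tau-1\}\big).$$
Then $p_i(t)\le m_i/h$ and $\sum_tp_i(t)\ge m_i/2$. Put $m=\sum_im_i$. Independence of the agents and $1-e^{-p}\ge p/(1+p)$ give
$$\mathbb E|T_s|_\tau\ge\sum_t\Big(1-e^{-\sum_ip_i(t)}\Big)\ge\frac{m/2}{1+m/h}\ge\frac14\min\{m,h\}.$$
By (1), $\mathbb EJ(\boldsymbol\pi)=\Omega(hL^*/q)$. Now use $h\ge H/(16\kappa)$ and Lemma 1. ∎

## B A Cut Hierarchy of Constant Cost

Appendices B–F prove Theorem 1. A *network* assigns capacities to pairs of vertices. Its *cost* is the sum of capacity times distance.

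For a rooted tree on $V$, let $D_v$ consist of $v$ and its descendants. For each vertex $r$, form the network $x_r$ from $x$ by contracting $D_c$ to $c$ for every child $c$ of $r$, and contracting all other vertices to $r$.

**Lemma 2.** *One can compute in polynomial time a rooted tree on $V$ such that:*

1. *every cut separating a vertex $c$ from its parent has capacity at least $\delta(D_c)/24$;*
2. $\sum_r\operatorname{cost}(x_r)\le6x(E)$.

**Proof.** Call $X$ *linked* to $r\in X$ if $\delta(X')\ge\delta(X)$ whenever $r\in X'\subseteq X$. Equivalently,
$$x(Y,X\setminus Y)\ge x(Y,V\setminus X)\qquad\text{for all }Y\subseteq X\setminus\{r\}.\tag{3}$$
By max-flow min-cut, there is then a *linking flow*: a feasible flow inside $X$ that sends $x(u,V\setminus X)$ from $r$ to each $u\in X$.

*Step 1 (slabs).* Let $S$ be linked. We find a linking flow $f$ and a partition of $S$ into *slabs* $Z$ such that $\delta(Z)\le4\delta(S)$, and $|f_e|\le x_e/2$ on edges inside slabs.

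Choose $f$ to minimize $\sum_e(|f_e|-x_e/2)_+$. For adjacent $u,v\in S$, draw an arc $u\to v$ if $f_{uv}<x_{uv}/2$. The slabs are the strongly connected components. If $f_{uv}>x_{uv}/2$ inside a slab, shifting a little flow to a directed path from $u$ to $v$ would reduce the objective. This proves the flow bound.

If no arc leaves $Y\subseteq S$, every edge from $Y$ to $S\setminus Y$ carries at least half its capacity outward. The total supply is $\delta(S)$, so $\delta(Y)\le2\delta(S)$. A slab $Z$ is the difference of two such sets: the set reachable from $Z$, and that set without $Z$. Hence $\delta(Z)\le4\delta(S)$.

*Step 2 (the tree).* Start with $X=V$ and any root $r$. Given $X$ linked to $r$, we partition $U=X\setminus\{r\}$ into clusters $D_c$, each linked to a vertex $c$. We make each $c$ a child of $r$ and recurse on $(D_c,c)$.

Let $\tilde x$ be $x$ with the edges leaving $X$ doubled, and let $\tilde\delta$ be its cut function. Let $M_Z(w)$ be the smallest minimizer of $\tilde\delta(Y)$ over $w\in Y\subseteq Z$. It is linked to $w$ under $\tilde x$, and hence under $x$.

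For fixed $Z$ these sets are laminar. If $w'\in M_Z(w)$, submodularity gives $M_Z(w')\subseteq M_Z(w)$. If neither set contains the other's defining vertex, they are disjoint by the cut inequality
$$\tilde\delta(Y\setminus Y')+\tilde\delta(Y'\setminus Y)\le\tilde\delta(Y)+\tilde\delta(Y').\tag{4}$$

Put $\eta(w)=\tilde\delta(M_U(w))$. Let $\Theta$ decrease through the powers of two, starting above $\max\eta$. Call an unclustered vertex $w$ *active* if $\Theta/2\le\eta(w)<\Theta$. In each round:

- Take the maximal sets $S$ among the $M_U(w)$ with $w$ active. Split each into slabs, using $\tilde x$.
- In each slab $Z$, take as clusters the maximal sets $M_Z(c)$ with $c$ active.

This clusters all active vertices. Each $S=M_U(w)$ avoids every cluster $D_c$ from an earlier round. Indeed, $c\notin S$ because $\eta(c)\ge\Theta>\tilde\delta(S)$. Linkedness of $D_c$ and (4) then make $S\setminus D_c$ a minimizer for $w$, so it equals $S$.

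Each cluster satisfies $\delta(D_c)\le4\Theta\le8\eta(c)$. If $c\in Y$ and $r\notin Y$, then (3) gives
$$\delta(Y)\ge x(Y\cap X,X\setminus Y)\ge\tilde\delta(Y\cap X)/3\ge\eta(c)/3.$$
This proves part 1.

*Step 3 (the cost).* Let $x'_r$ be the part of $x_r$ that comes from edges inside $D_r$. The contracted linking flow of $D_r$ routes $x_r-x'_r$ in $x'_r$. So $\operatorname{cost}(x_r)\le2\operatorname{cost}(x'_r)$.

Regard the capacities of all networks $x'_r$ as demands. We route them in $G$ while the tree is built. The load stays at most $3x$ everywhere, and at most $2x$ inside clusters not yet split.

When $X$ is split, no existing path ends in $U$, and the load on edges touching $U$ is at most $2\tilde x$. For each set $S$ of Step 2 in turn, reroute every passage through $S$ via its defining vertex, using at most twice the flow from Step 1. The load inside $S$ stays at most $2x$, and becomes at most $x$ inside slabs. Later sets $S$ avoid the clusters already formed, so the load ends at most $x$ inside every new cluster.

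Now route each edge of $x'_r$ on its original edge, extended at its ends by the linking flows of the clusters. This adds load at most $x$ inside $X$ and restores the invariant. Hence $\sum_r\operatorname{cost}(x'_r)\le3x(E)$. ∎

## C Sharing Routes between Rates

Fix a vertex $r$ and a set of other vertices, called *terminals*. Each terminal $c$ has a positive rate $y_c$ divisible by 16. Order the terminals by nonincreasing rate.

**Lemma 3.** *Suppose we are given closed walks at $r$ of total length $\Lambda$, and each terminal $c$ lies on at least $y_c$ of them. In polynomial time one can give each $c$ a* host, *which is $r$ or an earlier terminal, and integers $0\le32\rho_c\le\sigma_c\le d(r,c)$, such that:*

1. $\sum_cy_c\sigma_c=O(\Lambda)$.
2. *Each $c$ is either* direct, *and within distance $2\sigma_c$ of its host, or a* rider *of a terminal host $w$, with $d(c,w)\le\sigma_c+\rho_w\le2\rho_w$.*
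3. *For each $w$, there are routes from $w$ through its riders and back to $w$. Each rider $c$ is on exactly $y_c$ routes, and all routes respect one linear order of the riders. Their total length is $O(y_w\rho_w+\sum_{\text{riders }c}y_c\sigma_c)$.*

**Proof.** *Step 1 (straightening).* For each given walk $W^0$, define $W^1,W^2,\dots$ as follows. In stage $i\ge0$, cut $W^i$ greedily into sections. A section ends at the first vertex at distance $2^i$ from its start, or at the end of the walk. Replace every section longer than $2^{i+1}$ by a shortest path made of new steps. The result is $W^{i+1}$.

Each replacement shortens the walk by at least the number of new steps. So at most $2\Lambda$ distinct steps ever exist. Every vertex of $W^0$ is at distance less than $2^i$ from $W^i$.

*Step 2 (hosts).* Process the terminals in order. Each receives some *rays*, and each ray has one *mark* at each of several levels. Let $\sigma_c$ be the least integer $\sigma\ge0$ for which one of the following holds:

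- (a) $B(c,\sigma)$ contains $r$ or an earlier terminal.
- (b) For some earlier $w$ and some level $t$, at least $y_c/16$ rays of $w$ have their level-$t$ mark in $B(c,\sigma)$.

The host of $c$ is the vertex found in (a) or (b). If (b) is used and $\sigma_c<\rho_w$, then $c$ is a rider. Otherwise it is direct.

If $\sigma_c<64$, set $\rho_c=0$ and give $c$ no rays. Otherwise call $c$ *large*, and choose $\rho_c=2^{i+1}\in(\sigma_c/64,\sigma_c/32]$. For each of $y_c$ walks containing $c$, follow $W^i$ from a vertex within $\rho_c/2$ of $c$ until it first reaches distance $\rho_c$ from $c$. This happens because the walk ends at $r$. Keep the segment as a ray if its length is at most $16\rho_c$, and discard it otherwise.

For each integer $t\in(\rho_c/2,\rho_c]$, the level-$t$ mark of a ray is its first step that arrives at distance $t$ from $c$. The mark is located at the head of that step. All marks of $w$ lie in $B(w,\rho_w)$, which proves part 2.

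For part 3, attach each rider $c$ of $w$ to exactly $y_c/16$ of the rays in (b). Order the riders by level, breaking ties consistently. Each ray gives a route through its riders, of length at most $18\rho_w$ plus $2\sigma_c$ per rider. Take 16 copies of every route.

*Step 3 (discarded segments).* Consider a discarded segment of $c$, with $\rho=\rho_c=2^{i+1}$. Suppose none of its steps is removed in stages $i,\dots,i+3$. Its diameter is at most $2\rho$, so it meets at most two sections of stage $i+3$. Each has length at most $8\rho$, contradicting that the segment was discarded.

So a section meeting it is removed in one of these stages. That section has at least $\rho$ steps, all in $B(c,9\rho)$. Charge $\rho$ to these steps. Terminals with equal $\rho$ are at least $32\rho$ apart, so each step is charged at most four times. Therefore
$$\sum_c\rho_c\cdot\#\{\text{discarded segments of }c\}\le8\Lambda.\tag{5}$$

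*Step 4 (rays).* For large $c$, put $B_c=B(c,\rho_c)$. Consider the intersection graph of $B_c$ and the balls of later large terminals. Let $Z_c$ be the union of the balls in the component of $B_c$.

Deleting $B_c$ splits this component into smaller ones. Call the first terminal $v$ of each a *successor* of $c$. The union of that smaller component is $Z_v$, and it meets $B_c$. Each terminal is a successor of at most one other.

We show by backward induction that $Z_c\subseteq B(c,2\rho_c)$. A successor $v$ satisfies $32\rho_v\le d(v,c)\le\rho_c+2\rho_v$. Hence $\rho_v\le\rho_c/30$ and $Z_v\subseteq B(c,\rho_c+4\rho_v)\subseteq B(c,2\rho_c)$.

The marks of $c$ in $Z_v$ have at most $4\rho_v+1\le5\rho_v$ levels. Each level has fewer than $y_v/16$ marks there, because (b) fails for $v$ at radius $2\rho_v$. Any mark of $c$ outside all these sets $Z_v$ lies in no later ball. Each step is a mark of this last kind at most once.

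Put $P=\sum_cy_c\rho_c$. Counting all marks gives
$$\sum_c\frac{\rho_c}2\cdot\#\{\text{rays of }c\}\le2\Lambda+\frac5{16}P.$$
With (5), this yields $P\le12\Lambda+\frac58P$, so $P\le32\Lambda$. Finally, $\sigma_c\le64\rho_c+64$ and $\sum_cy_c\le\Lambda$, which proves part 1. ∎

## D Weights and the Service Tree

Fix the tree of Lemma 2. For a non-root vertex $c$, let $n_c$ be the least power of $K$ with $n_c\ge\delta(D_c)$. Give the root $n=1$. Put $\bar x_r=48Kx_r$. By Lemma 2,
$$\text{every cut of }\bar x_r\text{ separating a child }c\text{ from }r\text{ has capacity at least }2n_c.\tag{6}$$

### D.1 Weights

Place $\mu_v$ *tokens* at each vertex $v$. They will become waiting steps. Bottom-up, we define weights $\varphi_r\in[0,1]$ on the tokens in $D_r$. A *truncation* of $\varphi_r$ is a function $\min\{\varphi_r,t\}$, and $\Phi_r(t)$ denotes its total.

Tokens at $r$ have weight 1. For $t=1/\mu(V),\dots,1/2,1$ in turn, augment a flow from $r$ in $\bar x_r$ to a maximum flow in which child $c$ absorbs at most $\min\{n_c,\Phi_c(t)\}$. Augmenting paths never reduce the amount a child absorbs.

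Let $f_c$ be the final amount at $c$. On $D_c$, let $\varphi_r$ be the truncation of $\varphi_c$ with total $f_c$. Then
$$f_c\le n_c,\qquad\sum_cf_c\,d(r,c)\le\operatorname{cost}(\bar x_r).\tag{7}$$

**Lemma 4.** *Fix $v$ and an integer $\tau\le\mu(V)$. Let $\theta\ge K$ satisfy $2\theta\le\min_{S\ni v}(\delta(S)+\mu(S)/\tau)$. Let $R$ be the first vertex with $n_R<\theta$ on the path from $v$ to the root. Then $\Phi_R(1/\tau)\ge\theta$.*

**Proof.** Put $t=1/\tau$. On $D_c$, the function $\min\{\varphi_r,t\}$ has total $\min\{f_c,\Phi_c(t)\}$. This is at least the amount absorbed by $c$ at stage $t$. By max-flow min-cut, some set $Y_r$ of children satisfies
$$\Phi_r(t)\ge t\mu_r+48K\,\delta\Big(\bigcup_{c\in Y_r}D_c\Big)+\sum_{c\notin Y_r}\min\{n_c,\Phi_c(t)\}.\tag{8}$$
Define $T_r$ recursively as a union over the children of $r$. Child $c$ contributes $D_c$ if $c\in Y_r$ or $n_c\le\Phi_c(t)$, and contributes $T_c$ otherwise. Then $r\notin T_r$. Induction and subadditivity of $\delta$ give
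$$\Phi_r(t)\ge\delta(T_r)+t\,\mu(D_r\setminus T_r).$$

Suppose $\Phi_R(t)<\theta$. If $v\ne R$, the child $c$ of $R$ toward $v$ has $n_c\ge\theta$. By (6) and (8), $c\notin Y_R$ and $\Phi_c(t)<\theta$, so $c$ contributes $T_c$. Repeating this down the path shows that $v\notin T_R$. The set $S=D_R\setminus T_R$ then contains $v$, and
$$\delta(S)+t\mu(S)\le\delta(D_R)+\Phi_R(t)<2\theta,$$
a contradiction. ∎

### D.2 The Service Tree

We use the following theorem of [14], whose polynomial-time form is in [15].

> Let every non-root vertex of a rooted digraph have in-degree at least its out-degree. For every $k$, there are $k$ arc-disjoint out-trees at the root such that each vertex $c$ lies in at least $\min\{k,\lambda(c)\}$ of them. Here $\lambda(c)$ is the arc-connectivity from the root to $c$.

For each $r$, apply it with large $k$ to the bidirected network $\bar x_r$, and traverse each tree. By (6), we obtain closed walks of total length at most $4\operatorname{cost}(\bar x_r)$, with each child $c$ on at least $2n_c$ of them. Apply Lemma 3 to the children of $r$, with $y_c=2n_c$.

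Process these children from last to first. Define the load $L_w=f_w+\sum_vL_v$, summing over the terminals $v$ hosted by $w$ that are not overloaded. Call $w$ *overloaded* if $L_w>n_w$. An overloaded terminal becomes direct, with new host $r$.

Part 2 of Lemma 3 gives
$$L_wd(r,w)\le f_wd(r,w)+\sum_vL_v\big(d(r,v)+2\sigma_v\big)+L_w\rho_w.$$
Sum over $w$ and cancel the terms $L_vd(r,v)$. Use $\rho_w\le d(r,w)/32$ for overloaded $w$, and $L_w\le n_w$ for the others. With (7), this gives
$$\frac{31}{32}\sum_{w\text{ overloaded}}L_wd(r,w)\le\operatorname{cost}(\bar x_r)+3\sum_wn_w\sigma_w=O(\operatorname{cost}(x_r)).\tag{9}$$

The nodes of the *service tree* are the vertices of $G$, together with a *relay* $w^\circ$ located at each non-root vertex $w$. Let $r$ be the parent of $w$ in the tree of Lemma 2. Then:

- $w$ is a direct child of $w^\circ$.
- The parent of $w^\circ$ is $r$ if $r$ hosts $w$, and is $u^\circ$ if a terminal $u$ hosts $w$. The node $w^\circ$ is a direct child or a rider according to the status of $w$.
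- $n_{w^\circ}$ is the least power of two that is at least $\max\{n_w,L_w\}$.
- $\varphi_{w^\circ}$ is $\varphi_r$ restricted to the tokens below $w^\circ$. Its total is $L_w\le n_{w^\circ}$.

The service tree has three properties.

**(P1)** If $c$ is a child of a node $u$, then on the tokens below $c$, the weight $\varphi_u$ is a truncation of $\varphi_c$ with total at most $n_c$.

**(P2)** Every relay between a vertex $w$ and its original parent has $n\ge n_w$. This holds because hosts are earlier in the order.

**(P3)** By Lemmas 2 and 3 and (9),
$$\sum_{c\text{ direct}}n_c\,d(c,\operatorname{parent}(c))+\sum_w\big(n_{w^\circ}\rho_w+n_w\sigma_w\big)=O(x(E)).$$

Everything so far is deterministic. From now on, children and parents refer to the service tree.

## E Labeled Routes

A *level-$k$ interval* is a dyadic subinterval of $[0,1)$ of length $2^{-k}$. The *windows* of a node $c$ are the dyadic intervals of length $1/n_c$. Its *slots* are their halves.

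Each node $u$ receives routes through its children, each with a *label* in $[0,1)$. For every slot of a direct child $c$, we use one round trip from $u$ to $c$, with an independent label uniform in that slot. Riders are served by the following lemma. For a weight function $\nu$, let $\nu(c)$ be its total on the tokens below $c$.

**Lemma 5.** *For a relay $u=w^\circ$, one can sample labeled routes through its riders with the following properties.*

1. *For each slot of each rider, exactly one route with label in that slot visits the rider. Its label is uniform in the slot.*
2. *Let $2^k\le n_u$, and let $\nu$ be a truncation of $\varphi_u$ with total at most $2^k$. Give each slot of rider $c$ the weight $\nu(c)/(2n_c)$. For any fixed rider slot, the rider slots served in the same level-$k$ interval as it have expected total weight at most 6.*
3. *The total length always exceeds that in part 3 of Lemma 3 by at most $O(n_u\rho_w)$.*

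**Proof.** Truncations form a chain. So it suffices to prove part 2 for the largest truncation $\nu^k$ with total at most $2^k$. By (P1), each slot has weight at most $1/2$.

Regard the routes of Lemma 3 as an acyclic multigraph on the riders, with a source and a sink at $w$. For $j=0,\dots,\log_2n_u$, we split the multigraph of each level-$j$ interval between its two halves.

At level $j$, a rider $c$ with $2^j\le n_c$ has even in-degree and out-degree $2n_c/2^j$ in each interval. Pair its in-arcs with each other, and its out-arcs with each other. Require paired arcs to go to opposite halves.

Every other rider present has one in-arc and one out-arc. Pair these two and require them to go to the same half. This pair carries the rider's slot that contains the interval.

Each arc is in at most two pairs, so the pairs form paths and cycles. A pair of the first kind reverses the direction in which a cycle traverses arcs. Every cycle therefore has an even number of such pairs, and each component has exactly two valid assignments.

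Before assigning, we shorten the components. To *break* an arc, replace it by an arc to the sink and an arc from the source. This preserves rider degrees and acyclicity, and adds length at most $4\rho_w$. For each $k$ with $j<k\le\log_2n_u$, break arcs greedily until every component carries $\nu^k$-weight at most $\omega=2^{(k-j)/2}$.

A component of weight $\omega'>\omega$ needs at most $2\omega'/\omega+1\le3\omega'/\omega$ breaks. Each slot is carried at most once at level $j$. So the total number of breaks is at most
$$\sum_{j<k\le\log_2n_u}3\cdot2^{(k+j)/2}=O(n_u).$$
This proves part 3.

Choose the assignment of each component by an independent fair coin. After the last level, decompose each multigraph into source–sink routes, and give each route a uniform label in its interval. Each arc goes to either half with conditional probability $1/2$, so part 1 holds.

For part 2, fix a slot. Let $Q_j$ be the $\nu^k$-weight of the slots served in its level-$j$ interval. The slots of riders with $2^j\le n_c$ split evenly at level $j$. Any other slot follows the fixed one with probability $1/2$, unless the same component carries both. Hence
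$$\mathbb EQ_{j+1}\le\tfrac12\mathbb EQ_j+2^{(k-j)/2}.$$
Since $Q_0\le2^k$, we obtain $\mathbb EQ_k\le1+2\sum_{i\ge1}2^{-i/2}<6$. ∎

We sample the routes of different nodes independently. By (P3), their total length is $O(x(E))$.

## F Proof of Theorem 1

*Step 1 (the walk).* Bottom-up, each node $u$ produces *pieces*. A piece is a labeled closed walk at the location of $u$, whose tokens have $\varphi_u$-weight at most 1. If $u$ is a vertex, each token at $u$ is a piece consisting of one waiting step, with an independent uniform label.

Each piece of a child $c$ tosses a fair coin to select one of the two slots in the window containing its label. The pieces selecting a slot form a list, sorted by label. The route serving that slot performs the list when it reaches $c$.

We then cut each route of $u$ into pieces, which inherit its label. Whenever the next child piece would raise the current $\varphi_u$-weight above 1, the route makes a round trip to $u$, and a new piece starts at $u$. By (P1), each child piece fits on its own. The number of cuts is at most twice the weight carried.

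A direct child $c$ therefore causes at most $2n_c$ cuts, each costing $2d(u,c)$. The riders of $u=w^\circ$ cause at most $2n_u$ cuts, each costing at most $4\rho_w$.

The pieces of the root select its two slots in the same way. The walk $W$ is the concatenation of these two lists. By (P3), its length is at most $\mu(V)+O(x(E))$. Labels need only logarithmically many bits, and the construction takes polynomial time.

By induction, the label of each token at each node is uniform on $[0,1)$. Its slot is uniform too.

*Step 2 (tokens are spread out).* Fix a node $u$ and a level $k$, with $2^k\le n_u$ if $u$ is a relay. Let $\nu$ be a truncation of $\varphi_u$ with $\nu(u)\le2^k$. We claim that every token $a$ below $u$ satisfies
$$\sum_b\nu_b\Pr\big(a\text{ and }b\text{ have labels at }u\text{ in the same level-}k\text{ interval}\big)\le17+2^{-k}\nu(u).\tag{10}$$

We use induction on the tree. If $a$ is at $u$, independence gives the bound $1+2^{-k}\nu(u)$. Otherwise $a$ is below a child $c$. By (P1), $\nu$ restricts to a truncation of $\varphi_c$ with total at most $\min\{2^k,n_c\}$.

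Suppose $2^k\le n_c$. Tokens below $c$ keep their level-$k$ intervals, so they contribute at most $17+2^{-k}\nu(c)$. The interval of $a$ is uniform and independent of the labels of the other tokens. These contribute $2^{-k}(\nu(u)-\nu(c))$, and (10) follows.

Suppose $2^k>n_c$. We bound four contributions.

- Tokens in the same piece of $c$ as $a$ contribute at most 1.
- Other tokens below $c$ must share both the window of $a$ and the outcome of its coin. By induction at level $\log_2n_c$, they contribute at most $18/2=9$.
- If $c$ is a rider, consider the tokens below other riders. Their slots and the slot of $a$ are uniform, independent across children, and independent of the routes. By Lemma 5, they contribute at most 6.
- Each remaining token has a label independent of that of $a$. Together they contribute at most $2^{-k}\nu(u)\le1$.

The sum is at most 17, which proves (10).

*Step 3 (tokens separate the visits).* Fix $v$ and $\tau$, and put
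$$y=\min_{S\ni v}\big(\delta(S)+\mu(S)/\tau\big)\ge2K.$$
Let $\theta=2^k$ be the largest power of $K$ with $2\theta\le y$, and take $R$ from Lemma 4. Then $\theta>y/(2K)$. Since $n_R$ is also a power of $K$, we have $n_R\le\theta/K$.

By Lemma 4, $\varphi_R$ has a truncation $\nu\le1/\tau$ with total exactly $\theta$. For each level-$k$ interval $I$, let $Z_I$ be the $\nu$-weight of the tokens whose label at $R$ lies in $I$. By (10), $\mathbb E\sum_IZ_I^2\le18\theta$. Cauchy–Schwarz gives
$$\mathbb E\sum_I\frac{Z_I}{1+Z_I}\ge\frac{\theta^2}{\theta+18\theta}=\frac\theta{19}.\tag{11}$$

If $Z_I>0$, some piece of $R$ with label in $I$ contains $v$. This is immediate for $v=R$. Otherwise $n_v\ge\theta$, and a route with label in $I$ visits $v^\circ$. By (P2) and the choice of $R$, every node from $v^\circ$ up to but excluding $R$ has $n\ge\theta$. So the label of this visit stays in $I$.

Fix one such piece for each $I$, before the pieces of $R$ toss their coins. Let the *block* $W_I$ consist of the pieces with label in $I$ that select the same slot as the fixed piece. Blocks are disjoint, and each is contiguous in one of the $2n_R$ lists of $R$.

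Every token counted in $Z_I$ joins $W_I$ with conditional probability at least $1/2$. A block of $\nu$-weight $\zeta\le Z_I$ has at least $\tau\zeta$ steps, and $\min\{\zeta,1\}\ge\zeta/(1+Z_I)$. So (11) gives
$$\mathbb E\sum_I\min\{|W_I|,\tau\}\ge\frac{\tau\theta}{38}.$$

A block contains at least $\min\{|W_I|,\tau\}$ positions that are fewer than $\tau$ steps from an occurrence of $v$. A list $L$ contains at most $2g_{v,\tau}(L)+2\tau$ such positions.

If $R$ is not the root, its lists are cut in at most $2n_R$ places at $R^\circ$. Each cut reduces the sum of $g_{v,\tau}$ by at most $\tau$. The fragments are never cut again, so they are disjoint contiguous parts of $W$. Therefore
$$\mathbb E\,g_{v,\tau}(W)\ \ge\ \frac{\tau\theta}{76}-2n_R\tau-2n_R\tau\ \ge\ \tau\theta\Big(\frac1{76}-\frac4K\Big)\ \ge\ \frac{\tau\theta}{128}\ \ge\ 2^{-18}\,\tau y.\qquad∎$$
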